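# Price-Taking Without Gross Substitutes: Frugal Services in Large Fog Markets with Uncertain Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Market equilibrium is an attractive way to divide fog resources among services with budgets, but its guarantees assume price-taking. With complementary resources this assumption can fail in arbitrarily large markets: with $K$ resources, the reporting game has Nash equilibria in which every service loses a factor of $K$. We show that uncertainty about capacities removes this failure. Utilities may be any concave functions that are homogeneous of degree one up to a utility limit. Budgets are public, payoffs are logarithmic in utility, and services with a limit attach a small fixed value to unspent budget. Fix any capacity distribution with a density, and let the largest budget share $1/L$ tend to zero. Then in every Nash, Bayes–Nash or coarse correlated equilibrium, all services except a vanishing expected budget share obtain nearly their utility at the non-wasteful and frugal market equilibrium. If the density is regular at relative scale $1/\kappa$, then $L\gg\kappa K$ suffices, and this threshold is optimal for approximate equilibria. Under the same condition, the total variation distances by which individual services shift the price distribution sum to at most $\kappa K$, which is sharp. Finally, with known capacities and equal budgets, a small constant fine for lying leaves $O(K)$ liars in expectation if there are no utility limits, but can leave exponentially many if there are.

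## I. Introduction

A fog platform divides the processors, memory and bandwidth of many small fog nodes (FNs) among competing services. Nguyen, Le and Bhargava [1] proposed to do this with a Fisher market. Each service has a budget, needs resources in fixed ratios at each FN, and has a finite demand that limits its utility. They singled out the *non-wasteful and frugal* market equilibrium (ME), characterized it by a convex program, and proved that it is efficient and fair.

These guarantees refer to the utilities that the services report. The authors of [1] assume price-taking because the market is large, and they expect privacy to discourage manipulation. We ask whether strategic services in a large market really end up at the proposed ME.

Size alone is not enough. Cole and Tao [2] proved that large Fisher markets with homogeneous *gross substitutes* utilities and reports have price of anarchy close to one. They also observed, adapting an example from [3], that with Leontief utilities it is at least the number of goods, even in large markets. The resources of an FN are complements, so fog markets fall on the negative side. Utility limits add a second obstacle, because a satiated service loses no utility by wasting resources.

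We overcome the first obstacle by letting the available capacities be slightly uncertain when the reports are made. The uncertainty may come from background load, or the platform may create it by withholding a small random part of each resource. We overcome the second with a cardinal form of the frugality assumed in [1]. Our contributions are as follows.

- *Efficiency.* We bound the Nash welfare loss of every strategic equilibrium relative to the truthful ME (Theorems 3.2 and 3.3). With logarithmic payoffs, a fixed capacity density, and a small fixed value of money for services with limits, the loss vanishes as the largest budget share does. The bound is uniform over all utilities in our class, and the services' private information may be arbitrarily correlated.

- *Privacy of prices.* For $\kappa$-regular capacities (Definition 2.1), the influences of all services on the price distribution sum to at most $\kappa K$, whatever they report (Theorem 4.1). This gives a faster convergence rate when demands are infinite and the platform creates the uncertainty (Theorem 4.2).

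- *Lower bounds.* The threshold $L\approx\kappa K$ cannot be improved for approximate equilibria (Proposition 5.1). With known capacities and utility limits, even a constant fine for lying can fail in markets whose size is exponential in $K$ (Theorem 5.2).

Section II defines the market and the game. Sections III–V present the three groups of results, Section VI reviews earlier work, and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

There are $K$ divisible goods, indexed by $k$. With $M$ FNs and $R$ resource types, $K=MR$. There are $N\ge2$ services with public budgets $B_i>0$, normalized so that $\sum_iB_i=1$. Following [2], the size of the market is
$$L=1/\max_iB_i .$$
With equal budgets, $L=N$.

Each good has nominal capacity one. The available capacities form a random vector $C\in(0,1]^K$, which is realized after the services report. Our explicit rates use the following condition.

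**Definition 2.1.** Let $\kappa\ge2$. A density $f$ of $C$ is *$\kappa$-regular* if $f(c)/\prod_kc_k^{\kappa-1}$ is nonincreasing in each coordinate.

This condition allows correlated capacities. The basic example is *$\kappa$-shading*, where $C_k=U_k^{1/\kappa}$ for independent uniform variables $U_k$ on $(0,1]$. It withholds an expected fraction $1/(\kappa+1)$ of each good.

### B. Service Utility Model

Let $\mathcal U$ be the class of functions
$$u(x)=\min\{h(x),D\},\qquad x\in\mathbb R_+^K,$$
where $h\ge0$ is continuous, concave, homogeneous of degree one and not identically zero, and $D\in(0,\infty]$ is the *utility limit*. Such a function is concave, nondecreasing, and positive on strictly positive bundles.

The *fog utilities* of [1] are the case
$$h(x)=\sum_{j\in\mathcal A}\ \min_{r:\,a_{j,r}>0}\frac{x_{j,r}}{a_{j,r}},$$
where $\mathcal A$ is the set of acceptable FNs and $a_j$ is the base demand vector at FN $j$.

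A bundle is *demanded* at prices $p\ge0$ if it maximizes utility under the budget constraint and is a cheapest such bundle.

**Definition 2.2.** Given capacities $c$, a pair $(p,X)$ is an *ME* if each $x_i$ is demanded at $p$, $\sum_ix_i\le c$, and $p\cdot(c-\sum_ix_i)=0$.

For fog utilities these are the non-wasteful and frugal equilibria of [1], except that we tolerate useless goods of price zero. The next lemma adapts standard facts about homogeneous utilities [5], [6] to utility limits.

**Lemma 2.3.** *Consider a service with utility $u\in\mathcal U$ and budget $b$.*

*(a) A bundle is demanded at $p$ if and only if it maximizes $b\ln u(y)-p\cdot y$ over all $y\ge0$.*

*(b) If $x$ and $x'$ are demanded at $p$ and $p'$, respectively, then*
$$(p'-p)\cdot(x-x')\ \ge\ b\ln^2\frac{u(x)}{u(x')}\ \ge 0 .$$

*Proof.* Let $q=\inf\{p\cdot y:h(y)\ge1\}$. By homogeneity, the infimum cost of utility $v\le D$ is $qv$. Hence both conditions in (a) say that the bundle has utility $v=\min\{D,b/q\}$ and costs $qv$.

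For (b), define $q',v'$ in the same way from $p'$. Since $p'\cdot x\ge q'v$ and $p\cdot x'\ge qv'$, the left side is at least $(q'-q)(v-v')$. This settles the case $v=v'$. By symmetry, suppose $v>v'$. Then $v'<D$, so $q'=b/v'$, while $q\le b/v$. The product is therefore at least $b(v-v')^2/(vv')\ge b\ln^2(v/v')$. $\square$

By (a), the MEs are exactly the optimal primal–dual pairs of the program
$$V(c)=\max\Big\{\sum_iB_i\ln u_i(x_i):\ \sum_ix_i\le c,\ x\ge0\Big\},\tag{1}$$
as shown for fog utilities in [1, Theorem 3.4]. Thus an ME exists, its utilities $u_i^*$ are unique, and its prices are supergradients of the concave function $V$. First-order optimality gives
$$\sum_iB_i\,\frac{u_i(x_i)}{u_i^*}\le1\quad\text{for every feasible }X.\tag{2}$$
Also $p\cdot c\le1$ at an ME. Hence service $i$ can afford $B_ic$ and obtains utility at least $B_iu_i(c)$.

### C. The Reporting Game

Service $i$ has a true utility $u_i\in\mathcal U$ and reports $\hat u_i\in\mathcal U$. The platform observes $C$ and selects an ME $(p,X)$ of the reported market by an arbitrary fixed rule. All rules and strategies are measurable. The payoff of service $i$ is
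$$\ln\frac{u_i(x_i)}{u_i(C)}-\lambda_i\,\frac{p\cdot x_i}{B_i},\qquad 0\le\lambda_i\le1 .\tag{3}$$

The denominator $u_i(C)$ does not affect incentives. It makes payoffs nonpositive and truthful payoffs bounded. The constant $\lambda_i$ measures frugality. For example, unspent budget may be carried to later time slots, as suggested in [1, Remark 2].

**Definition 2.4.** A *strategic $\varepsilon$-equilibrium* ($\varepsilon$-SE) is a joint distribution of true utilities and reports, independent of $C$, with the following property. No service can raise its expected payoff by more than $\varepsilon$ by switching to a report that depends only on its own true utility.

Pure and mixed Nash equilibria, Bayes–Nash equilibria and coarse correlated equilibria are all $0$-SEs.

**Problem Statement:** Let $u_i^*$ be the ME utility of service $i$ under the true utilities and the realized capacities. We seek to bound the Nash welfare loss
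$$\mathcal L=\mathbb E\sum_iB_i\ln\frac{u_i^*}{u_i(x_i)}$$
over all $\varepsilon$-SEs. The worst value of $e^{\mathcal L}$ is the price of anarchy.

## III. Efficiency of Strategic Equilibria

With complements, one small service can move a price from one good to another entirely. We first show that this is rare when capacities are random. More precisely, a single price vector bounds the result of every unilateral deviation and is close on average to the actual prices. We then derive the welfare guarantees.

### A. A Common Price Ceiling

Let $(p,X)$ and $(p',X')$ be MEs for capacities $c$ and $c'$, under report profiles that agree except possibly for service $i$. Market clearing gives
$$(p'-p)\cdot(c'-c)\le\sum_l(p'-p)\cdot(x_l'-x_l).$$
Since $p\cdot x_i\le B_i$ and $p'\cdot x_i'\le B_i$, it follows that
$$(p'-p)\cdot(c'-c)+\sum_{l\ne i}(p'-p)\cdot(x_l-x_l')\ \le\ 2B_i-p'\cdot x_i .\tag{4}$$
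Every term of the sum in (4) is nonnegative by Lemma 2.3(b).

**Theorem 3.1.** *Let $C$ have density $f$. There is a number $\eta=\eta(f,L)$ such that, for every report profile with selected prices $p(c)$, there are prices $\bar p(c)>0$ with the following properties.*

*(a) If at most one report is changed, every resulting ME at capacities $c$ has prices at most $\bar p(c)$ in each coordinate.*

*(b) $\mathbb E[(\bar p(C)-p(C))\cdot C]\le\eta$.*

*For fixed $f$, we have $\eta\to0$ as $L\to\infty$. If $f$ is $\kappa$-regular, then*
$$\eta\le6\max\{\sqrt\theta,\theta\},\qquad\theta=\kappa K/L .\tag{5}$$

*Proof.* Fix $s>0$, and let $c^{(k)}$ be $c$ with its $k$th coordinate multiplied by $e^{-s}$. Apply (4) to the original reports at $c^{(k)}$ and the changed reports at $c$. The new prices $p'$ satisfy
$$p_k'\le\bar p_k(c):=p_k(c^{(k)})+\frac{2}{L(1-e^{-s})c_k}.$$
This proves (a). In particular, $\bar p\ge p$.

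Let $m_k(c)=c_kp_k(c)$ be the revenue from good $k$. Then $\sum_km_k\le1$. Using $1/(1-e^{-s})\le1+1/s$, we obtain
$$\bar p(c)\cdot c\le e^s\sum_km_k(c^{(k)})+\frac{2K}{L}\Big(1+\frac1s\Big).\tag{6}$$

Let $\omega(s)$ be the largest total variation distance between the laws of $C^{(k)}$ and $C$. The vector $\ln C$ has a density, and translation is continuous on integrable functions, so $\omega(s)\to0$ as $s\to0$. By (6), the expectation in (b) is at most
$$e^s-1+Ke^s\omega(s)+\frac{2K}{L}\Big(1+\frac1s\Big).$$
This tends to zero for $s=L^{-1/2}$.

If $f$ is $\kappa$-regular, the density of $C^{(k)}$ is at most $e^{\kappa s}f$. Hence $\mathbb E\,m_k(C^{(k)})\le e^{\kappa s}\,\mathbb E\,m_k(C)$. Put $t=(\kappa+1)s$. By (6) and $\kappa\ge2$, the expectation in (b) is at most
$$e^t-1+\theta+3\theta/t .$$
Choosing $t=\min\{1,\sqrt\theta\}$ and using $e^t-1\le2t$ gives (5). $\square$

### B. Welfare Guarantees

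Assume throughout this subsection that $C$ has a density. Fix an $\varepsilon$-SE. For each realization, let $(p,X)$ be the selected ME, $\bar p$ its price ceiling, and $(z_i)$ an ME allocation for the true utilities. Let $\bar x_i$ be a bundle demanded at $\bar p$ under the *true* utility $u_i$. It exists because $\bar p>0$. Define
$$\ell_i=\ln\frac{u_i(\bar x_i)}{u_i(x_i)},\quad\sigma_i=\frac{p\cdot x_i}{B_i},\quad\bar\sigma_i=\frac{\bar p\cdot\bar x_i}{B_i},\quad\Delta_i=\frac{(\bar p-p)\cdot x_i}{B_i}\ge0 .$$

We need two observations. First, $x_i/(1+\Delta_i)$ is affordable at $\bar p$. By concavity, its utility is at least $u_i(x_i)/(1+\Delta_i)$. Therefore
$$\ell_i\ge-\Delta_i .\tag{7}$$

Second, a truthfully demanded bundle maximizes both $\ln u_i(y)$ and $\ln u_i(y)-p\cdot y/B_i$ over the budget set, at any prices $p$. It therefore maximizes (3), which is a convex combination of these two functions up to a constant. A service that switches to the truth faces prices at most $\bar p$, so it does at least as well as by buying $\bar x_i$ at $\bar p$. The equilibrium condition gives
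$$\mathbb E[\ell_i+\lambda_i(\sigma_i-\bar\sigma_i)]\le\varepsilon .\tag{8}$$
Since $\mathbb E\sum_iB_i\Delta_i\le\eta$, inequalities (7) and (8) also show that $\ell_i$ is integrable.

#### 1) Services with Infinite Demands

We begin with the classical Fisher market, where money has no value. The services may still report limits.

**Theorem 3.2.** *If the true utilities have no limits and all $\lambda_i=0$, then every $\varepsilon$-SE satisfies*
$$e^{\mathcal L}\le e^{\varepsilon}(1+\eta).$$

*Proof.* The bundle $B_iz_i/(\bar p\cdot z_i)$ is affordable at $\bar p$. By homogeneity and Jensen's inequality,
$$\sum_iB_i\ln\frac{u_i^*}{u_i(\bar x_i)}\le\sum_iB_i\ln\frac{\bar p\cdot z_i}{B_i}\le\ln(\bar p\cdot C).$$
The expectation of the right side is at most $\ln(1+\eta)$. By (8), $\sum_iB_i\mathbb E\ell_i\le\varepsilon$. Adding the two bounds proves the claim. $\square$

#### 2) Services with Finite Demands

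The preceding proof lets gains at low prices offset losses at high prices. A satiated service has no such gains, but it saves money. Our main theorem shows that a small value for these savings is enough.

**Theorem 3.3.** *Let $0<\lambda\le1$. Suppose that every service either has $\lambda_i\ge\lambda$ or almost surely has no true utility limit. Then every $\varepsilon$-SE satisfies*
$$\mathcal L\le\frac{\eta+\varepsilon}{\lambda}.$$
*Moreover, for $0<\delta\le1$, the expected total budget of the services with $|u_i(x_i)/u_i^*-1|\ge\delta$ is at most $4(\eta+\varepsilon)/(\lambda\delta^2)$.*

*Proof.* We claim that every service satisfies
$$\mathbb E[\ell_i+\sigma_i-\bar\sigma_i]\le\frac\varepsilon\lambda+\Big(\frac1\lambda-1\Big)\mathbb E\Delta_i .\tag{9}$$
If $\lambda_i\ge\lambda$, write
$$\ell_i+\sigma_i-\bar\sigma_i=\frac{\ell_i+\lambda_i(\sigma_i-\bar\sigma_i)}{\lambda_i}-\Big(\frac1{\lambda_i}-1\Big)\ell_i$$
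and apply (7) and (8). If service $i$ has no limit, then $\bar\sigma_i=1\ge\sigma_i$, so the left side of (9) is at most that of (8). This proves the claim.

Lemma 2.3(a), applied at $\bar p$, gives
$$B_i\ln u_i^*-\bar p\cdot z_i\le B_i\ln u_i(\bar x_i)-B_i\bar\sigma_i .$$
Sum over $i$, using $\sum_iz_i\le C$ and $\sum_iB_i\sigma_i=p\cdot C$. We obtain
$$\sum_iB_i\ln\frac{u_i^*}{u_i(x_i)}\le\sum_iB_i(\ell_i+\sigma_i-\bar\sigma_i)+(\bar p-p)\cdot C .$$
By (9) and Theorem 3.1(b),
$$\mathcal L\le\frac\varepsilon\lambda+\Big(\frac1\lambda-1\Big)\eta+\eta=\frac{\eta+\varepsilon}\lambda .$$

Finally, let $\rho_i=u_i(x_i)/u_i^*$. By (2),
$$\mathbb E\sum_iB_i(\rho_i-1-\ln\rho_i)\le\mathcal L .$$
The function $\rho-1-\ln\rho$ is nonnegative, and it is at least $\delta^2/4$ when $|\rho-1|\ge\delta$. The second statement follows. $\square$

**Remark 1:** Frugality cannot be dropped. Take one good, equal budgets and $\lambda_i=0$, and give half of the services a tiny limit and the others none. If nobody reports a limit, everyone receives $C/N$, and no report yields more. This is an exact equilibrium for every capacity distribution and every even $N$. As the limits tend to zero, the unlimited services receive only half of their ME utility. This is the wasteful ME of [1, Proposition 3.3].

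**Remark 2:** The platform can supply the uncertainty itself. Under $\kappa$-shading, the optimum of (1) falls in expectation by at most $\mathbb E\ln(1/\min_kC_k)\le\ln(eK)/\kappa$. Fix $K$ and $\lambda$, and take $\kappa=L^{1/3}$. Under the hypothesis of Theorem 3.3, the loss of every $0$-SE then vanishes even relative to the ME at full capacity.

**Remark 3:** Both proofs use only the deviation to the truth. They therefore apply to any report language contained in $\mathcal U$ that can express the true utilities, including that of [1].

**Remark 4:** Suppose the true utilities are fixed and unlimited, and services maximize $\mathbb E\,u_i(x_i)$ instead of (3). An exact equilibrium has $\ln\mathbb E\,u_i(x_i)\ge\mathbb E\ln u_i(\bar x_i)$. The proof of Theorem 3.2 then gives
$$\sum_iB_i\ln\mathbb E\,u_i(x_i)\ge\mathbb E\sum_iB_i\ln u_i^*-\ln(1+\eta).$$

## IV. Privacy of the Equilibrium Prices

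Theorem 3.1 bounds how far a service can raise prices. We now bound how much it can change their distribution. This gives a precise form to the link between privacy and incentives anticipated in [1].

Fix the reports and let $V$ be the value of (1) for them. Since $V$ is differentiable almost everywhere, the price $p(C)=\nabla V(C)$ is almost surely unique. Let $\mu$ be its law, and let $\mu_{-i}$ be its law when service $i$ is absent and the other budgets are unchanged. Define the *influence* of service $i$ as the total variation distance
$$I_i=d_{\rm TV}(\mu,\mu_{-i}).$$
It bounds the advantage of any test that uses the final prices to detect whether the service took part.

**Theorem 4.1.** *Let the capacity density be $\kappa$-regular.*

*(a) For every $N$ and every report profile, $\sum_iI_i\le\kappa K$. This bound is the best possible for every $\kappa\ge2$ and $K$.*

*(b) Suppose that $\hat u_i(x)=\hat u_i(\min\{x,y\})$ for all $x$, where $y$ is a fixed bundle and the minimum is coordinatewise. Then*
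$$I_i\le(\kappa-1)\sum_ky_k\,\mathbb E[1/C_k].$$
*Under $\kappa$-shading, the right side equals $\kappa\|y\|_1$.*

*Proof.* See Appendix A. $\square$

Part (b) applies to every fog utility with a finite limit, with $y_{j,r}=Da_{j,r}$.

The proof writes the price density as the capacity density at the aggregate demand, times a Jacobian determinant. Removing a service reduces the first factor according to its shares of the $K$ demands. It reduces the second according to its share of the Jacobian. Each kind of share sums to at most $K$.

We use this theorem to replace $\sqrt\theta$ by a nearly linear term.

**Theorem 4.2.** *Suppose the true utilities are fixed and have no limits, and all $\lambda_i=0$. Let the platform use $\kappa$-shading with $\kappa\ge\max\{2,2\ln(2K)\}$. Let $u_i^\circ$ be the truthful ME utilities at full capacity. Every $\varepsilon$-SE satisfies*
$$\mathbb E\sum_iB_i\ln\frac{u_i^\circ}{u_i(x_i)}\le\varepsilon+\frac{8\ln(2K)}{\kappa}+\frac{5\kappa K\ln(eL)}{L}.$$
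*The same holds if both true utilities and reports are restricted to fog utilities.*

*Proof.* See Appendix B. $\square$

When $\kappa=\sqrt{L/K}$ is admissible, the bound is at most $\varepsilon+13\sqrt{K/L}\,\ln(eL)$. This includes the cost of the withheld capacity.

## V. Worst-Case Evaluation

### A. The Required Market Size

We adapt the Leontief example of [2], [3] to random capacities. As in [1], the platform here gives a service nothing that is useless under its report.

**Proposition 5.1.** *Let $R\ge2$, let $n$ be a positive multiple of $R$, and let all $\lambda_i\le1/2$. For every $M$, there is a fog market with $K=MR$ goods, $N=Mn$ equal budgets and no limits, together with a report profile at which every service obtains at most $u_i^*/R$. With known unit capacities, the profile is a Nash equilibrium. Under $\kappa$-shading, it is an $\varepsilon$-SE with $\varepsilon=2n\ln(eR)/\kappa$.*

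*Proof.* Scale the budgets to one. Each FN is the only acceptable FN for $n$ services. Each of its resources is the only resource needed by $n/R$ of them, and a service's utility is the amount it receives of that resource. Every service reports base demand $(1,\dots,1)$ at its FN.

Let $c$ be the smallest capacity at a given FN. Each of its services obtains $c/n$, whereas $u_i^*\ge Rc/n$.

Suppose one service deviates and spends $\sigma\le1$. The prices at its FN sum to at most $(n-1+\sigma)/c$. Each other service there takes at least $c/(n-1+\sigma)$ of every resource. The deviator therefore obtains at most $1-c+c\sigma/(n-1+\sigma)$. Its payoff gain $G$ satisfies
$$e^G\le e^{(1-\sigma)/2}\Big[n\Big(\frac1c-1\Big)+\frac{n\sigma}{n-1+\sigma}\Big]\le2n\Big(\frac1c-1\Big)+1\le c^{-2n}.$$
Here we used $n\sigma/(n-1+\sigma)\le1-(1-\sigma)/2$ and Bernoulli's inequality.

With unit capacities, $G\le0$. Under shading, $\ln(1/c)$ is the maximum of $R$ independent exponential variables of rate $\kappa$. Its mean is at most $\ln(eR)/\kappa$. $\square$

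In this example $\theta=2R\ln(eR)/\varepsilon$. For fixed $\varepsilon>0$ and large $\theta$, Theorem 3.2 is thus tight up to a factor $O(\log\theta)$. Taking $R=2$ shows that a factor-two loss persists at $L=\Theta(\varepsilon\kappa K)$.

### B. Fines in Place of Uncertainty

Suppose instead that capacities are known, and that every false report is detected and fined. The payoff becomes
$$\ln u_i(x_i)-F\cdot\mathbf 1\{\hat u_i\ne u_i\},\qquad F>0 .$$
The effectiveness of the fine depends sharply on utility limits.

**Theorem 5.2.** *Assume known capacities, fixed true utilities, equal budgets, and the payoff above.*

*(a) In any $0$-SE in which no false report has a finite limit, the expected number of liars is at most $4K/F^2$.*

*(b) Let $F\le1/3$, and let $K$ and $n$ be multiples of four with $1+2/F^2\le n\le e^{K/32}$. There is a market with one FN and $2n$ services that has a pure Nash equilibrium in which $n$ services lie. The other $n$ services obtain $8/11$ of their ME utility. The liars report their true limits and falsify only their base demands.*

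*Proof.* See Appendix C. $\square$

In (b), each liar hoards resources that it does not need. If it stopped, the prices would concentrate on the resources that it does need. The other liars would remain at their limits and release nothing.

## VI. Related Work

Roberts and Postlewaite [7] showed that gains from manipulation vanish under replication, or when the equilibrium price correspondence is continuous at the limit economy. Jackson and Manelli [8] obtained convergence of strategic equilibria under regularity assumptions. Al-Najjar and Smorodinsky [9] proved approximate efficiency when agents are truthful with positive probability. Azevedo and Budish [10] studied large-market incentives with finite type spaces. Recently, T. Nguyen [11] related the gain from misreporting in object assignment to marginal capacity. Our preference domain is narrower than that of general exchange economies. Within it, we need no regularity of the reported economy, finite type space, or truthful agents.

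For Fisher markets, incentive ratios bound the gain of a single buyer by a constant [12], [13]. Brânzei, Gkatzelis and Mehta [14] showed that the Fisher market game performs poorly for Leontief utilities, and obtained better guarantees from a different mechanism, the trading post. Linear markets with utility limits are studied in [15].

The closest work is that of Cole and Tao [2]. Their Fisher market bound $e^{K/L}$ needs no uncertainty, but requires homogeneous gross substitutes utilities and reports. The idea of using supply uncertainty comes from Swinkels [16]. It is also used in [2] for Walrasian auctions, again under gross substitutes. Feldman et al. [17] use noise to prove efficiency in other large games. To our knowledge, Theorems 3.2 and 3.3 are the first to give a price of anarchy tending to one for the Fisher market game with general complements and utility limits.

The change of variables in Theorem 4.1 follows the analysis of objective perturbation in differential privacy [18], and the passage from smooth to nonsmooth problems follows [19]. Those analyses bound each participant's curvature and add strong convexity. We avoid both requirements by summing the determinant ratios. Bounds on the number of influential agents go back to [20], where the randomness lies in the agents' signals. Preferences for honesty, as in Section V-B, are studied in implementation theory [21].

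## VII. Conclusion

With uncertain capacities, logarithmic payoffs and frugal services, the non-wasteful and frugal ME of [1] describes the utilities at every strategic equilibrium of a sufficiently large market, up to a small budget share and a small error. Gross substitutes are not required. For $\kappa$-regular capacities, the relevant market size is $\kappa K$.

Two quantitative questions remain open. We have not shown that the rate $\sqrt{\kappa K/L}$ in Section III is optimal. Also, our lower bound under random capacities concerns approximate equilibria, so exact equilibria might become efficient in smaller markets.

## Appendix

### A. Proof of Theorem 4.1

*The dual problem.* Give each service the box $Q_i=[0,1]^K$. For the service in part (b), use $Q_i=[0,y]$ instead. Restricting $x_i$ to $Q_i$ does not change $V$ on $(0,1)^K$. Define
$$\varphi_i(p)=\max_{x\in Q_i}\{B_i\ln\hat u_i(x)-p\cdot x\},\qquad p\in\mathbb R^K .$$
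This function is convex and Lipschitz, and $-\nabla\varphi_i\in Q_i$ wherever the gradient exists. By convex duality [4], the minimizers over $p\ge0$ of
$$G(p)=\sum_i\varphi_i(p)+p\cdot c$$
are the supergradients of $V$ at $c$. For almost every $c\in(0,1)^K$, the only minimizer is therefore the ME price $p(c)$.

*Smoothing.* For $0<\tau\le1$, let $\varphi_i^\tau$ be the convolution of $\varphi_i$ with a centered Gaussian of covariance $\tau^2$ times the identity. It is smooth and convex, is at least $\varphi_i$, and converges uniformly to $\varphi_i$ as $\tau\to0$. For $p>0$, also put $\varphi_0^\tau(p)=-\tau\sum_k\ln p_k$. Write
$$d_i=-\nabla\varphi_i^\tau,\quad H_i=\nabla^2\varphi_i^\tau,\quad d=\sum_{i=0}^Nd_i,\quad H=\sum_{i=0}^NH_i .$$
For $i\ge1$, we have $d_i\in Q_i$ and $H_i\succeq0$. Moreover, $d_0>0$ and $H_0\succ0$.

Fix $c>0$. Choose bundles in the boxes that have positive utility and sum to at most $c/2$. They show that, for $p\ge0$,
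$$\sum_{i\ge1}\varphi_i^\tau(p)+p\cdot c\ge\text{const}+p\cdot c/2,$$
with a constant independent of $\tau$. Hence the strictly convex function $G^\tau(p)=\sum_{i\ge0}\varphi_i^\tau(p)+p\cdot c$ has a unique minimizer $p^\tau(c)>0$, and these minimizers stay bounded as $\tau\to0$. The minimizer is the solution of $d(p)=c$. Thus $d$ is a diffeomorphism of the open positive orthant, with Jacobian $-H$.

Let $p^0$ be a limit point of $p^\tau(c)$. By boundedness, $\liminf\varphi_0^\tau(p^\tau(c))\ge0$. Along the convergent subsequence, every $p>0$ satisfies
$$G(p^0)\le\liminf G^\tau(p^\tau(c))\le\lim G^\tau(p)=G(p).$$
So $p^0$ minimizes $G$. It follows that $p^\tau(C)\to p(C)$ almost surely. The same holds when one service is removed. Total variation distance is lower semicontinuous under weak convergence, so it suffices to prove the upper bounds for fixed $\tau$.

By change of variables, the price densities with and without service $i$ are
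$$\psi=f(d)\det H,\qquad\psi_i=f(d-d_i)\det(H-H_i),$$
where $f$ is zero outside $(0,1]^K$.

*Part (a).* Regularity gives
$$f(d-d_i)\ge f(d)\prod_k\Big(1-\frac{(d_i)_k}{(d)_k}\Big)^{\kappa-1}.$$
The eigenvalues $\xi_1,\dots,\xi_K$ of $H^{-1}H_i$ lie in $[0,1]$, and
$$\det(H-H_i)=\det H\,\prod_k(1-\xi_k).$$
For $t_a\in[0,1]$ and $\alpha_a\ge1$, we have $\prod_a(1-t_a)^{\alpha_a}\ge1-\sum_a\alpha_at_a$. Consequently,
$$(\psi-\psi_i)_+\le\psi\,\Big[(\kappa-1)\sum_k\frac{(d_i)_k}{(d)_k}+\operatorname{tr}(H^{-1}H_i)\Big].$$
Summed over $i\ge1$, the bracket is at most $(\kappa-1)K+K$. Integrating over $p$ gives the bound $\kappa K$.

For sharpness, use $\kappa$-shading and equal budgets. Let each good be wanted by $n$ unlimited services that want nothing else. Then $p_k=n/(NC_k)$. Removing a service multiplies one price by $1-1/n$, so $I_i=1-(1-1/n)^\kappa$. The sum over the $Kn$ services tends to $\kappa K$ as $n\to\infty$.

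*Part (b).* For $c>0$, define
$$f_y(c)=f(c+y)\prod_k\Big(\frac{c_k}{c_k+y_k}\Big)^{\kappa-1}.$$
Regularity implies $f(c+w)\ge f_y(c)$ whenever $0\le w\le y$. Also, $0\le d_i\le y$ and $\det H\ge\det(H-H_i)$. Therefore both $\psi$ and $\psi_i$ are at least $f_y(d-d_i)\det(H-H_i)$. Changing variables by $c=d-d_i$ yields
$$\int\min\{\psi,\psi_i\}\ge\int f_y=\mathbb E\prod_k\Big(1-\frac{y_k}{C_k}\Big)_+^{\kappa-1}\ge1-(\kappa-1)\sum_ky_k\,\mathbb E\frac1{C_k}.$$
This is the required bound. Under shading, $\mathbb E[1/C_k]=\kappa/(\kappa-1)$. $\square$

### B. Proof of Theorem 4.2

Let $Z=\ln(1/\min_kC_k)$. Every ME has $p\cdot C\le1$, so $\|p\|_1\le e^Z$. Since $\mathbb E\,C_k^{-\kappa/2}=2$, Jensen's inequality and the assumption on $\kappa$ give
$$\mathbb EZ\le\mathbb Ee^Z-1\le(2K)^{2/\kappa}-1\le\frac{4\ln(2K)}\kappa .\tag{10}$$

Fix a service $i$ and a bundle $y$ with $u_i(y)=u_i^\circ$. Consider the report
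$$x\mapsto\min\Big\{e,\ \min_{k:\,y_k>0}\frac{x_k}{y_k}\Big\}.\tag{11}$$
Put $A_i=\ln(1/B_i)$, and define
$$g(p)=\min\Big\{1,\ln\frac{B_i}{p\cdot y}\Big\},\qquad\tilde g(p)=\max\{g(p),-A_i\}.$$
Then $\tilde g$ takes values in $[-A_i,1]$, and $\tilde g(p)\ge1-p\cdot y/B_i$.

Suppose the service deviates to (11), and let $(p',X')$ be the result. It receives at least $e^{g(p')}y$, so $\ln(u_i(x_i')/u_i^\circ)\ge g(p')$. Since $p'\cdot y\le e^Z\|y\|_1$ and $\ln\|y\|_1\le\|y\|_1$, we have
$$g(p')\ge\tilde g(p')-\|y\|_1-Z .$$

Condition on the equilibrium reports. Apply Theorem 4.1(b), with the bundle $ey$, to the profile after the deviation. By the triangle inequality through $\mu_{-i}$, the laws of $p'$ and $p$ are within distance $I_i+e\kappa\|y\|_1$. Thus the expectations of $\tilde g(p')$ and $\tilde g(p)$ differ by at most $1+A_i$ times this distance. Averaging over the reports and using the equilibrium condition gives
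$$\mathbb E\ln\frac{u_i^\circ}{u_i(x_i)}\le\varepsilon+\frac{\mathbb E\,p\cdot y}{B_i}-1+(1+A_i)\big(\mathbb EI_i+e\kappa\|y\|_1\big)+\|y\|_1+\mathbb EZ .\tag{12}$$

Let $(z_i^\circ)$ be a truthful ME allocation at full capacity, and take $y=z_i^\circ$.

If only fog reports are allowed, choose this allocation to be non-wasteful. Then $z_i^\circ$ is a convex combination of bundles that each use one FN and have utility $u_i^\circ$. For each of these bundles, (11) is a fog utility. The right side of (12) is affine in $y\ge0$, so averaging again gives (12) with $y=z_i^\circ$.

Multiply (12) by $B_i$ and sum over $i$. We have
$$\sum_ip\cdot z_i^\circ\le e^Z,\quad\sum_i\|z_i^\circ\|_1\le K,\quad\sum_iI_i\le\kappa K,\quad B_i(1+A_i)\le\frac{\ln(eL)}L .$$
The total is therefore at most
$$\varepsilon+(\mathbb Ee^Z-1)+\mathbb EZ+\frac{(1+e)\kappa K\ln(eL)}L+\frac KL .$$
Together with (10) and $\kappa\ge2$, this proves the theorem. $\square$

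### C. Proof of Theorem 5.2

Scale all budgets to one.

*Part (a).* Fix a realized profile, with ME $(p,X)$ and set of liars $S$. For $i\in S$, let $(p^i,X^i)$ be the ME after $i$ switches to the truth. Put $T_{il}=p^i\cdot x_l$ and $A=\{i\in S:T_{ii}>1\}$.

After switching, service $i$ can afford $x_i/\max\{1,T_{ii}\}$. Its log utility thus falls by at most $(T_{ii}-1)_+$. For an honest service, switching changes nothing. Summing the equilibrium conditions gives
$$F\,\mathbb E|S|\le\mathbb E\sum_{i\in A}(T_{ii}-1).\tag{13}$$

Let $i,l\in A$ be distinct. The report of $l$ has no limit, so $p\cdot x_l=p^i\cdot x_l^i=1$ and $T_{il}>0$. The bundle $x_l/T_{il}$ is affordable at $p^i$, which gives
$$p\cdot x_l^i\ge\frac{\hat u_l(x_l^i)}{\hat u_l(x_l)}\ge\frac1{T_{il}} .$$
Hence $(p^i-p)\cdot(x_l-x_l^i)\ge(T_{il}-1)^2/T_{il}$. By (4),
$$\sum_{l\in A\setminus\{i\}}\frac{(T_{il}-1)^2}{T_{il}}\le2-T_{ii}<1 .$$
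It follows that $T_{ii}\le2$ and $T_{il}\le3$. Therefore $\sum_{l\in A}(T_{il}-1)^2\le4$.

The matrix with entries $T_{il}-1=(p^i-p)\cdot x_l$, for $i,l\in A$, has rank at most $K$. Its trace is at most the sum of its singular values, hence at most $\sqrt K$ times its Frobenius norm. So the trace is at most $2\sqrt{K|S|}$. By (13) and Jensen's inequality, $F\,\mathbb E|S|\le2\sqrt{K\,\mathbb E|S|}$. This proves (a).

*Part (b).* Write $K=4m$, and label the resources by $\{1,\dots,m\}\times\mathbb Z_4$. A word $w\in\mathbb Z_4^m$ defines the set $S_w=\{(a,w_a):1\le a\le m\}$.

We choose $n$ words such that the family is closed under adding a constant to all coordinates, and any two words agree in at most $m/2$ places. This can be done greedily. By Hoeffding's inequality, a random word agrees with a given word in more than $m/2$ places with probability at most $e^{-m/8}$. While fewer than $n\le e^{m/8}$ words have been chosen, a suitable new word exists. Add it together with its three shifts. The shifts are also suitable, since the family is closed under shifts and distinct shifts of a word agree nowhere. In the final family, each resource belongs to exactly $n/4$ sets.

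Choose units so that every capacity is $7n/4$. There are two groups of services.

- There are $n$ *ordinary* services with base demand $(1,\dots,1)$ and no limit. They report truthfully.
- For each chosen word $w$, there is a *hoarder* with limit $3/2$. Its true base demand is $1$ on $S_w$ and $0$ elsewhere. It reports the same limit, with base demand $1$ on $S_w$ and $1/3$ elsewhere.

At prices $p_k=1/K$, each ordinary service buys one unit of every resource. Each hoarder buys $3/2$ on $S_w$ and $1/2$ elsewhere, at cost $3/4$. The market clears. Since ME utilities are unique, ordinary services obtain $1$ and hoarders reach their limits under every selection rule.

If everyone reports truthfully, the prices $p_k=8/(11K)$ clear the market. Hoarders still reach their limits, and ordinary services obtain $11/8$.

It remains to check deviations. A hoarder cannot gain from another lie, because it already reaches its limit. Suppose hoarder $w$ tells the truth. Put
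$$v=\frac{n+3/2}{n+1}\in(1,3/2),$$
and set the prices to $1/(mv)$ on $S_w$ and zero elsewhere. This hoarder and all ordinary services demand utility $v$. Every other hoarder's bundle costs at most $(1/2+1/2)/v<1$, so its demand is unchanged. The resources in $S_w$ clear because $(n+1)v=n+3/2$. The others are not oversubscribed because $nv\le n+1/2$.

This is an ME, so the deviator obtains $v$. Since $n\ge19$,
$$\ln v\le1/40<\ln(3/2)-1/3\le\ln(3/2)-F .$$
Telling the truth is therefore worse.

Finally, suppose an ordinary service lies and the prices become $p'$. Every other ordinary service obtains $v'=1/\|p'\|_1$, and the deviator can afford true utility at most $v'$. Lemma 2.3(b) and (4) give $(n-1)\ln^2v'\le2$. The deviator gains at most $\sqrt{2/(n-1)}\le F$ in log utility, which does not exceed the fine. $\square$
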